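\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst,enumerate,booktabs}
\usepackage{natbib}\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the worst-case bounds for distortion riskmetrics
under symmetry, moment, and Wasserstein constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Zhang and Zuo determined the worst-case value of a distortion riskmetric
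over symmetric distributions with given mean and variance in a $2$-Wasserstein
ball. The distortion has bounded variation, is continuous at the endpoints,
has envelopes with square-integrable derivatives, and satisfies a
nondegeneracy condition. We give a short, self-contained proof under the same
assumptions, including the description and uniqueness of the extremal
distributions. For budgets strictly above the feasibility threshold, one
separation of convex sets produces the Wasserstein multiplier and shows that
upper semicontinuous relaxation of the symmetrized distortion does not change
the value. We need neither continuity of the concave envelope in the
multiplier nor an approximation at the jumps of the distortion. For these
budgets we also obtain a one-dimensional dual formula without the
nondegeneracy condition. The same argument proves their theorem for symmetric
unimodal distributions, where the distortion is absolutely continuous with
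square-integrable derivative.
\end{abstract}

\section{Introduction}\label{sec:intro}

The distribution of a loss is seldom known exactly. When the available
information only places it in a set $\M$, a cautious assessment with a risk
functional $\rho$ reports
\begin{equation}\label{eq:problem}
\sup_{G\in\M}\rho(G).
\end{equation}
In this paper $\rho$ is a distortion riskmetric \citep{WWW20}. The distortion
may decrease and may jump, so the class contains Value-at-Risk (VaR) and Gini
deviation as well as Expected Shortfall. The set $\M$ is specified by a mean,
a variance, symmetry, and a bound on the Wasserstein distance to a reference
distribution.

With moment information alone, the basic tool for \eqref{eq:problem} is the
envelope inequality of \citet{Mor53}; \citet{Ryc01} develops the related
projection method. Bounds for VaR appear in \citet{EOO03} and bounds for
general distortion riskmetrics in \citet{PWW25}. Symmetry is treated by
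\citet{LSWY18} and \citet{SZ23}.

Once the first two moments are fixed, a $2$-Wasserstein constraint is linear
in the quantile function. \citet{BPV24} used this for increasing, absolutely
continuous distortions. \citet{LVXY25} reached distortions of bounded
variation by taking the concave envelope of the distortion plus a multiple of
a reference term. Their choice of multiplier rests on a continuity property of
this envelope. For distortions that are not upper semicontinuous, they assume
a further continuity property.

Our subject is the main result of \citet[Theorems~3.1 and~3.2]{LZZ26}, which
solves the problem with symmetry and needs no such further assumption. Its
proof uses six lemmas and the moment bound of \citet{PWW25}, and has two
substantial analytic steps. One proves that the derivative of the envelope is
$L^2$-continuous in the multiplier, by convex order and uniform integrability.
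The other approximates a distribution so as to pick up the largest nearby
value of the distortion at each of its jumps, while keeping all constraints.

Related work treats other uncertainty sets. For Bregman--Wasserstein balls,
without moment or symmetry constraints, \citet{LVB26} obtain a dual formula, a
relaxation identity and a bound on the optimality gap. They prove the
relaxation identity by moving a maximizer towards the reference and then
altering its jumps. For Wasserstein balls, \citet{LWW26} apply Lagrangian
duality to absolutely continuous distortions and reach discontinuous ones by
smoothing. \citet{GLWZ26} develop multiplier rules for spectral risk measures.

We show that both analytic steps of \citet{LZZ26} can be omitted.
Table~\ref{tab:compare} compares the two proofs. Our contributions are the
following.

\begin{table}[htbp]
\centering\footnotesize
\caption{The main steps in the two proofs. Numbers in the middle column refer
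to \citet{LZZ26}.}\label{tab:compare}
\begin{tabular}{p{3cm}p{6.7cm}p{4.5cm}}
\toprule
Step & \citet{LZZ26} & This paper\\
\midrule
Envelope bound & Convex order and the theorem of \citet{PWW25}
(Lemmas 3.2, 3.4, 3.5) & Fubini's theorem and a chord\\[3pt]
Multiplier & Continuity and limits of the multiplier path (Lemma 3.6)
& One separation\\[3pt]
Relaxation & Reparametrization at the jumps, truncation and a diagonal
sequence (Lemma 3.3), then mixing to regain feasibility
& The same separation\\[3pt]
Unimodality & A second multiplier path and verification (Theorem 4.1)
& The same proposition on a smaller cone\\
\bottomrule
\end{tabular}
\end{table}

First, we obtain the multiplier and the relaxation together. Separation of a
cone from an open convex set yields a multiplier and a continuous linear
functional that dominates the risk. On three-point distributions, this
functional gives a continuous majorant of the symmetrized distortion. Any
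continuous majorant also lies above the upper semicontinuous modification, so
the jumps never have to be examined.

Second, for budgets strictly above the feasibility threshold, the argument
gives a one-dimensional dual formula that does not require the nondegeneracy
assumption of \citet{LZZ26}.

Third, the argument uses only three properties of the cone of quantiles. For
absolutely continuous distortions with square-integrable derivative, they are
immediate on the cone of symmetric unimodal quantiles. This proves Theorem~4.1
of \citet{LZZ26} as well.

Several ingredients are borrowed. The symmetrization, the auxiliary distortion
$g_\lambda$ and the distributions behind our vectors $z_n$ come from
\citet{LZZ26}, as does the proof of monotonicity in the multiplier.
Property~(A) below is a form of Moriguti's inequality, which we reprove.
Integration against the increments of the quantile is classical. It is used by
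\citet{LVB26}, whose Proposition~3.3 contains an analogue of our inequality
\eqref{eq:gap}. Finding multipliers by separation is standard
\citep[Chapter~8]{Lue69}. What we add is to keep the quantile itself as a
coordinate in the separation, so that this step also performs the relaxation.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:sym} treats
symmetry, Section~\ref{sec:uni} adds unimodality, and
Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:sym}
and~\ref{app:uni} contain the proofs.

\section{Problem formulation}\label{sec:setup}

All distributions have finite second moments, and $G^{-1}$ is the left
quantile function of $G$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the
inner product and norm of $L^2=L^2(0,1)$. A function $x$ on $(0,1)$ is
\emph{odd} if $x(1-u)=-x(u)$ almost everywhere. A function $\phi$ on $[0,1]$
is \emph{symmetric} if $\phi(1-t)=\phi(t)$ for all $t$.

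\subsection{Distortion riskmetrics}

Let $g:[0,1]\to\R$ have bounded variation, with $g(0)=0$. Its riskmetric is
\begin{equation}\label{eq:rho}
\rho_g(G)=\int_{-\infty}^0\bigl[g(1-G(z))-g(1)\bigr]\dd z
+\int_0^\infty g(1-G(z))\dd z .
\end{equation}
Let $g^*$ be the least concave majorant of $g$ and $g_*$ its greatest convex
minorant. We write $g\in\mathcal G_2$ if, in addition, $g$ is continuous at
$0$ and $1$ and $(g^*)',(g_*)'\in L^2$. The symmetrized distortion and its
upper semicontinuous modification are
\[
\bar g(t)=\frac{g(t)+g(1-t)-g(1)}2,\qquad
\tilde g(t)=\max\{\bar g(t-),\bar g(t),\bar g(t+)\},
\]
with $\tilde g(0)=\tilde g(1)=0$. By definition,
\begin{equation}\label{eq:majorant}
\text{every continuous majorant of $\bar g$ is a majorant of $\tilde g$.}
\end{equation}

\subsection{The uncertainty sets}

Throughout, fix $\mu\in\R$, $\sigma>0$ and a reference distribution $F$ with
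mean $\mu_F$ and standard deviation $\sigma_F>0$. The $2$-Wasserstein distance
is $d_W(F,G)=\|F^{-1}-G^{-1}\|$. Let $\M^s(\mu,\sigma)$ consist of the
symmetric distributions with mean $\mu$ and variance $\sigma^2$, and put
\begin{align*}
\M^s_\epsilon(\mu,\sigma)
&=\{G\in\M^s(\mu,\sigma):d_W^2(F,G)\le\epsilon\},\\
\M^{us}_\epsilon(\mu,\sigma)
&=\{G\in\M^s_\epsilon(\mu,\sigma):G\text{ is unimodal}\}.
\end{align*}
Here $G$ is unimodal if it is convex to the left of some point and concave to
the right of it.

\section{Worst-case distortion riskmetrics under symmetry}\label{sec:sym}

\subsection{Symmetrization and the cone of quantiles}

Let $\Q$ be the convex cone of odd nondecreasing functions in $L^2$. The
members of $\M^s(\mu,\sigma)$ are the distributions with $G^{-1}=\mu+\sigma x$
for a unit vector $x\in\Q$. Put
\[
f(u)=F^{-1}(u)-F^{-1}(1-u),\qquad A_F=(\mu_F-\mu)^2+\sigma_F^2+\sigma^2 .
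\]
Then $f\in\Q\setminus\{0\}$, and expanding the square gives
\begin{equation}\label{eq:dist}
d_W^2(F,G)=A_F-2\sigma\ip{F^{-1}}x=A_F-\sigma\ip fx .
\end{equation}
The feasibility threshold is therefore $\epsilon_0=A_F-\sigma\|f\|$, reached
at $x=f/\|f\|$. Since $fx\ge0$ for $x\in\Q$, all budgets in $[A_F,\infty]$
give the same uncertainty set. We may thus take $\epsilon$ finite.

For nondecreasing $x$, let $\mathrm dx$ be its Stieltjes measure on $(0,1)$.
It is additive and positively homogeneous in $x$. If $x$ is odd, it is
invariant under $t\mapsto1-t$. For $t\in[0,1]$ and integrable $y$, define
\[
e_t(u)=\tfrac12\bigl(\mathbf 1_{\{t<u\}}-\mathbf 1_{\{t<1-u\}}\bigr),
\qquad Ty(t)=\int_0^1y(u)e_t(u)\dd u .
\]
For $0<t<1$ we have $e_t\in\Q$ and
$\mathrm de_t=\frac12(\delta_t+\delta_{1-t})$. The function $Ty$ is continuous
and vanishes at $0$ and $1$. For odd $y$ we have $Ty(t)=\int_t^1y(u)\dd u$,
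which is concave if $y$ is nondecreasing.

\begin{lemma}[Integration by parts]\label{lem:parts}
\leavevmode
\begin{enumerate}[(i)]
\item If $x\in\Q$ and $y\in L^2$, then $\ip yx=\int Ty\dd x$.
\item If $\phi$ is concave and symmetric and $0\le\phi\le Tv$ for some
$v\in\Q$, then $p=-\phi'$ belongs to $\Q$ and $\phi=Tp$.
\end{enumerate}
\end{lemma}

Define the relaxed risk $\tilde\rho(G)=\mu g(1)+\rho_{\tilde g}(G)$ and, for
$x\in\Q$,
\begin{equation}\label{eq:J}
J(x)=\int\bar g\dd x,\qquad \tilde J(x)=\int\tilde g\dd x .
\end{equation}

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $g\in\mathcal G_2$. There is $w\in\Q$ with $|\bar g|,|\tilde g|\le Tw$.
Hence $|J(x)|$ and $|\tilde J(x)|$ are at most $\ip wx$ for $x\in\Q$. If
$G^{-1}=\mu+\sigma x$ with $x\in\Q$, then
\[
\rho_g(G)=\mu g(1)+\sigma J(x),\qquad
\tilde\rho(G)=\mu g(1)+\sigma\tilde J(x).
\]
\end{lemma}

\subsection{Duality on a cone}\label{subsec:cone}

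We state the optimization step for a general cone, so that it also serves in
Section~\ref{sec:uni}. In this subsection, $\K\subset L^2$ is any convex cone
containing $0$, and $f\in L^2$ is any vector with $\ip f\cdot\ge0$ on $\K$.
The functions $J\le\tilde J$ on $\K$ are real-valued, additive and positively
homogeneous. We assume three properties.
\begin{enumerate}[(A)]
\item For each $\lambda\ge0$ there is $p_\lambda\in\K$ such that
$\tilde J(x)+\lambda\ip fx\le\ip{p_\lambda}x$ for all $x\in\K$, with equality
at $x=p_\lambda$.
\item If $y\in L^2$ and $J\le\ip y\cdot$ on $\K$, then
$\tilde J\le\ip y\cdot$ on $\K$.
\item There are unit vectors $z_n\in\K$ with $J(z_n)\to0$.
\end{enumerate}
Put $b_\lambda=\|p_\lambda\|$. When $b_\lambda>0$, put
$x_\lambda=p_\lambda/b_\lambda$ and $c_\lambda=\ip f{x_\lambda}$. For a fixed
$\kappa\in\R$, let
\[
S=\{x\in\K:\|x\|=1,\ \ip fx\ge\kappa\},\quad
M=\sup_SJ,\quad \tilde M=\sup_S\tilde J,\quad
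\varphi(\lambda)=b_\lambda-\lambda\kappa .
\]

\begin{proposition}\label{prop:cone}
Suppose that \textup{(A)--(C)} hold.
\begin{enumerate}[(i)]
\item If $\ip fx>\kappa$ for some $x\in S$, then
$M=\tilde M=\min_{\lambda\ge0}\varphi(\lambda)$.
\item Let $b_\lambda>0$. If $\varphi(\lambda)=\tilde M$, then $x_\lambda$ is
the unique maximizer of $\tilde J$ on $S$. For $\lambda>0$, we have
$\varphi(\lambda)=\tilde M$ if and only if $c_\lambda=\kappa$.
\item Let $b_\lambda>0$ for all $\lambda>0$. Then
$c_+=\lim_{\lambda\downarrow0}c_\lambda$ exists, and $c_+=c_0$ if $b_0>0$.
Moreover, $\tilde M=\varphi(0)$ if $\kappa\le c_+$, and $\tilde M<\varphi(0)$
if $\kappa>c_+$.
\end{enumerate}
\end{proposition}

\subsection{Sharp bounds and extremal distributions}

We return to $\Q$. For $\lambda\ge0$, the auxiliary distortion of
\citet{LZZ26} is
\[
g_\lambda(t)=\bar g(t)+\lambda\Bigl[\int_{1-t}^1F^{-1}(u)\dd u
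+\int_t^1F^{-1}(u)\dd u-\mu_F\Bigr]=\bar g(t)+\lambda\,Tf(t).
\]

\begin{lemma}\label{lem:ABC}
Let $g\in\mathcal G_2$. Then \textup{(A)--(C)} hold for $\K=\Q$ and the
functionals \eqref{eq:J}, with $p_\lambda(u)=(g_\lambda^*)'(1-u)$.
\end{lemma}

Thus $b_\lambda=\|(g_\lambda^*)'\|$. When $b_\lambda>0$, let $H_\lambda$ be
the distribution with quantile $\mu+\sigma p_\lambda/b_\lambda$. Because
$p_\lambda$ is odd, $b_\lambda>0$ means that $(g_\lambda^*)'$ is not constant.
The hypothesis of the next theorem is therefore Assumption~3.1 of
\citet{LZZ26}, and the conclusion comprises their Theorems~3.1 and~3.2. Write
$V(\epsilon)$ and $\tilde V(\epsilon)$ for the suprema of $\rho_g$ and
$\tilde\rho$ over $\M^s_\epsilon(\mu,\sigma)$.

\begin{theorem}[Liu, Zhang and Zuo]\label{th:main}
Let $g\in\mathcal G_2$, and suppose that $b_\lambda>0$ for all $\lambda>0$.
Then $\epsilon_1=\lim_{\lambda\downarrow0}d_W^2(F,H_\lambda)$ exists, it
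equals $d_W^2(F,H_0)$ if $b_0>0$, and the following hold.
\begin{enumerate}[(i)]
\item If $\epsilon_0<\epsilon<\epsilon_1$, then $d_W^2(F,H_\lambda)=\epsilon$
for some $\lambda>0$. For every such $\lambda$, the distribution $H_\lambda$
is the unique maximizer of $\tilde\rho$ on $\M^s_\epsilon(\mu,\sigma)$.
\item If $\epsilon\ge\epsilon_1$, then
$\tilde V(\epsilon)=\mu g(1)+\sigma b_0$. When $b_0>0$, the unique maximizer
of $\tilde\rho$ is $H_0$. When $b_0=0$, a maximizer need not exist, but every
feasible distribution is one if $\bar g\equiv0$.
\item If $\bar g=\tilde g$, then \textup{(i)} and \textup{(ii)} hold with
$\rho_g$ and $V$ in place of $\tilde\rho$ and $\tilde V$. In general,
$V(\epsilon)=\tilde V(\epsilon)$ for every $\epsilon>\epsilon_0$.
\end{enumerate}
\end{theorem}

The value can be computed without the condition on $b_\lambda$.

\begin{theorem}[Dual formula]\label{th:dual}
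For every $g\in\mathcal G_2$ and $\epsilon_0<\epsilon<\infty$,
\[
V(\epsilon)=\tilde V(\epsilon)
=\mu g(1)+\min_{\lambda\ge0}\{\sigma b_\lambda-\lambda(A_F-\epsilon)\}.
\]
\end{theorem}

\begin{remark}[A degenerate case]
Take $g(t)=-t(1-t)$, $\mu=0$, $\sigma=1$, and $F$ uniform on
$[-\sqrt3,\sqrt3]$. \citet[Remark~3.1]{LZZ26} note that their assumption fails
for this $g$ and $F$. Here $b_\lambda=(2\lambda-1/\sqrt3)_+$, $A_F=2$ and
$\epsilon_0=0$. By Theorem~\ref{th:dual}, the best-case Gini deviation is
$-V(\epsilon)=(2-\epsilon)_+/(2\sqrt3)$ for $\epsilon>0$.
\end{remark}

\begin{remark}[The smallest budget]
\citet{LZZ26} also require $\epsilon>\epsilon_0$ for the relaxation. They say
so just before their Theorem~3.2 and in their Remark~3.2. The restriction is
needed even when $\epsilon\ge\epsilon_1$. Take $\mu=0$, $\sigma=1$,
$g=\mathbf 1_{(1/4,1]}$ and
$F=\frac14\delta_{-\sqrt2}+\frac12\delta_0+\frac14\delta_{\sqrt2}$. Then
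$H_0=F$ and $\epsilon_0=\epsilon_1=0$, but $V(0)=F^{-1}(3/4)=0$ and
$\tilde V(0)=b_0=\sqrt2$.
\end{remark}

\section{Worst-case distortion riskmetrics under symmetry and unimodality}
\label{sec:uni}

In this section $g$ is absolutely continuous, with $g(0)=0$ and $g'\in L^2$.
We use two standard facts. First, $\rho_g(G)=\ip{g'(1-\cdot)}{G^{-1}}$
\citep{WWW20}. Second, $G$ is unimodal exactly when $G^{-1}$ is continuous on
$(0,1)$ and, for some $\xi\in[0,1]$, concave on $(0,\xi)$ and convex on
$(\xi,1)$; see \citet{BKV20} and \citet[Lemma~2]{LVXY25}. For symmetric $G$
one may replace $\xi$ by $1-\xi$, and hence by $1/2$. So the centered
symmetric unimodal quantiles form the convex cone
\[
\mathcal C=\{x\in\Q:\ x\mathbf 1_{(1/2,1)}\text{ is convex on }(0,1)\}.
\]
This cone is closed, since $L^2$ limits preserve oddness and the signs of
distributional derivatives. Let $P$ be the metric projection onto
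$\mathcal C$, and put
\[
k_\lambda=\bar g'(1-\cdot)+\lambda F^{-1},\quad
b_{\lambda,us}=\|Pk_\lambda\|,\quad
\bar\epsilon_0=A_F-2\sigma\|PF^{-1}\|,\quad
D_\epsilon=\frac{A_F-\epsilon}2 .
\]
When $b_{\lambda,us}>0$, let $H_{\lambda,us}$ have quantile
$\mu+\sigma Pk_\lambda/b_{\lambda,us}$. \citet{LZZ26} project onto
$\R+\mathcal C$ and then subtract the mean. This gives the same functions,
because constants are orthogonal to $\mathcal C$. Write $V_{us}(\epsilon)$ for
the supremum of $\rho_g$ over $\M^{us}_\epsilon(\mu,\sigma)$. The next result
is their Theorem~4.1, with the dual formula freed from the nondegeneracy
assumption.

\begin{theorem}\label{th:uni}
Let $g$ be absolutely continuous with $g(0)=0$ and $g'\in L^2$, and let
$\bar\epsilon_0<\epsilon<\infty$. Then
\begin{equation}\label{eq:usdual}
V_{us}(\epsilon)=\mu g(1)
+\min_{\lambda\ge0}\{\sigma b_{\lambda,us}-\lambda D_\epsilon\}.
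\end{equation}
Suppose also that $b_{\lambda,us}>0$ for all $\lambda>0$. Then
$\bar\epsilon_1=\lim_{\lambda\downarrow0}d_W^2(F,H_{\lambda,us})$ exists, and
the following hold.
\begin{enumerate}[(i)]
\item If $\epsilon<\bar\epsilon_1$, then $d_W^2(F,H_{\lambda,us})=\epsilon$
for some $\lambda>0$. Every such $\lambda$ attains the minimum in
\eqref{eq:usdual}, and $H_{\lambda,us}$ is the unique maximizer of $\rho_g$.
\item If $\epsilon\ge\bar\epsilon_1$, then $\lambda=0$ attains the minimum.
When $b_{0,us}>0$, the unique maximizer is $H_{0,us}$. When $b_{0,us}=0$, a
maximizer need not exist.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The bounds of \citet{LZZ26} follow from one separation argument and three
properties: the envelope or projection inequality, the agreement of the
continuous linear majorants of the original and relaxed risks, and the
possibility of adding variance in the far tails at vanishing cost. Above the
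feasibility threshold, nondegeneracy is needed to describe the extremal
distributions, but not to compute the value.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}

\bibitem[Bernard et~al.(2020)]{BKV20}
Bernard, C., Kazzi, R. and Vanduffel, S. (2020). Range Value-at-Risk bounds
for unimodal distributions under partial information. \emph{Insurance:
Mathematics and Economics} 94, 9--24.

\bibitem[Bernard et~al.(2024)]{BPV24}
Bernard, C., Pesenti, S.~M. and Vanduffel, S. (2024). Robust distortion risk
measures. \emph{Mathematical Finance} 34, 774--818.

\bibitem[El~Ghaoui et~al.(2003)]{EOO03}
El~Ghaoui, L., Oks, M. and Oustry, F. (2003). Worst-case Value-at-Risk and
robust portfolio optimization: A conic programming approach. \emph{Operations
Research} 51, 543--556.

\bibitem[Gao et~al.(2026)]{GLWZ26}
Gao, J., Li, J.~Y.-M., Wang, Z. and Zhang, Y. (2026). Distributions or
quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652.

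\bibitem[Li et~al.(2018)]{LSWY18}
Li, L., Shao, H., Wang, R. and Yang, J. (2018). Worst-case Range Value-at-Risk
with partial information. \emph{SIAM Journal on Financial Mathematics} 9,
190--218.

\bibitem[Liu et~al.(2025)]{LVXY25}
Liu, P., Vanduffel, S., Xia, Y. and Yao, J. (2025). Robust distortion risk
metrics with Wasserstein and unimodal constraints. arXiv:2511.08662, version
of September 2026.

\bibitem[Liu et~al.(2026a)]{LVB26}
Liu, P., Vanduffel, S. and Bernard, C. (2026a). Robust distortion riskmetrics
over Bregman--Wasserstein balls and their intersections. arXiv:2611.04021.

\bibitem[Liu et~al.(2026b)]{LZZ26}
Liu, P., Zhang, Y. and Zuo, B. (2026b). Robust distortion riskmetrics under
symmetry, unimodality, and Wasserstein constraints. arXiv:2611.01003.

\bibitem[Liu et~al.(2026c)]{LWW26}
Liu, Y., Wang, Q. and Wang, Y. (2026c). Robust distortion riskmetrics under
Wasserstein ambiguity. arXiv:2610.09622.

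\bibitem[Luenberger(1969)]{Lue69}
Luenberger, D.~G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

\bibitem[Moriguti(1953)]{Mor53}
Moriguti, S. (1953). A modification of Schwarz's inequality with applications
to distributions. \emph{Annals of Mathematical Statistics} 24, 107--113.

\bibitem[Pesenti et~al.(2025)]{PWW25}
Pesenti, S.~M., Wang, Q. and Wang, R. (2025). Optimizing distortion
riskmetrics with distributional uncertainty. \emph{Mathematical Programming}
213, 51--106.

\bibitem[Rudin(1991)]{Rud91}
Rudin, W. (1991). \emph{Functional Analysis}, 2nd edition. McGraw-Hill.

\bibitem[Rychlik(2001)]{Ryc01}
Rychlik, T. (2001). \emph{Projecting Statistical Functionals}. Springer.

\bibitem[Shao and Zhang(2023)]{SZ23}
Shao, H. and Zhang, Z.~G. (2023). Distortion risk measure under parametric
ambiguity. \emph{European Journal of Operational Research} 311, 1159--1172.

\bibitem[Wang et~al.(2020)]{WWW20}
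Wang, Q., Wang, R. and Wei, Y. (2020). Distortion riskmetrics on general
spaces. \emph{ASTIN Bulletin} 50, 827--851.

\end{thebibliography}

\appendix

\section{Proofs of the results in Section~\ref{sec:sym}}\label{app:sym}

\subsection{Proof of Lemma~\ref{lem:parts}}
\begin{proof}
Let $x$ be odd and nondecreasing. For almost every $u$,
\[
x(u)=\tfrac12\bigl(x(u)-x(1-u)\bigr)=\int e_t(u)\dd x(t),
\]
and $e_t(u)$ is zero or has the sign of $u-\frac12$. Multiply by $y(u)$ and
integrate. For $x,y\in L^2$, Fubini's theorem gives (i). If instead $y$ is
integrable, odd and nondecreasing, then $y(u)e_t(u)\ge0$. In that case
Tonelli's theorem gives the same identity in $[0,\infty]$, without square
integrability.

In (ii), the bounds make $\phi$ continuous with $\phi(0)=\phi(1)=0$. So $p$ is
integrable, odd and nondecreasing, and $Tp=\phi$. By the Tonelli version,
\[
\|p\|^2=\int Tp\dd p\le\int Tv\dd p=\ip vp=\int Tp\dd v\le\int Tv\dd v
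=\|v\|^2<\infty .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sym}}
\begin{proof}
Put $k(t)=g(t)-tg(1)$ and $B=g^*-g_*$. Both $g(t)$ and $tg(1)$ lie between
$g_*(t)$ and $g^*(t)$, so $|k|\le B$. The function $B$ is concave, and
$B'\in L^2$. Since $g$ is bounded and continuous at $0$, for each $\delta>0$
there is $C$ with $|g(t)|\le\delta+Ct$ on $[0,1]$. Then
$0\le B(t)\le2\delta+2Ct$, so $B(0)=B(0+)=0$. Likewise $B(1)=B(1-)=0$. Hence
\[
\tfrac12\bigl(B(t)+B(1-t)\bigr)=Tw(t),\qquad
\text{where } w=\tfrac12\bigl(B'(1-\cdot)-B'\bigr)\in\Q .
\]
As $\bar g(t)=\frac12(k(t)+k(1-t))$, we get $|\bar g|\le Tw$, and then
$|\tilde g|\le Tw$ by \eqref{eq:majorant}. Lemma~\ref{lem:parts}(i) gives the
bounds on $J$ and $\tilde J$.

For $0<a<b<1$ we have $\{z:a\le G(z)<b\}=[G^{-1}(a),G^{-1}(b))$. So the image
of Lebesgue measure under $G$, restricted to $(0,1)$, is $\sigma\dd x$. Since
$k(0)=k(1)=0$, definition \eqref{eq:rho} gives
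\[
\rho_g(G)-\mu g(1)=\int_\R k(1-G(z))\dd z
=\sigma\int k(1-t)\dd x(t)=\sigma\int\bar g\dd x .
\]
The last step uses the reflection invariance of $\mathrm dx$. The integrals
converge absolutely, because $\int B\dd x=\int Tw\dd x<\infty$. The same
change of variables gives $\rho_{\tilde g}(G)=\sigma\tilde J(x)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cone}}
We use the Hahn--Banach theorem in the following form. In a real normed space,
let $E$ be a convex cone containing $0$, and let $O$ be a nonempty open convex
set disjoint from $E$. Then some continuous linear functional is nonpositive
on $E$ and positive on $O$ \citep[Theorem~3.4(a), applied to a cone]{Rud91}.

\begin{proof}
By (A), for $x\in S$ and $\lambda\ge0$,
\begin{equation}\label{eq:gap}
\varphi(\lambda)-\tilde J(x)\ge
\bigl(b_\lambda-\ip{p_\lambda}x\bigr)+\lambda\bigl(\ip fx-\kappa\bigr).
\end{equation}
Both terms on the right are nonnegative, so
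$M\le\tilde M\le\varphi(\lambda)$. When $b_\lambda>0$, the equality case of
(A) reads
\begin{equation}\label{eq:equality}
\tilde J(x_\lambda)=b_\lambda-\lambda c_\lambda .
\end{equation}

(i) Here $M$ is finite, and it suffices to find $\lambda\ge0$ with
$\varphi(\lambda)\le M$. In $L^2\times\R\times\R$, consider the convex cone
and the open convex set
\[
E=\{(x,\ip fx,J(x)):x\in\K\},\qquad
O=\{(x,r,s):\|x\|<1,\ r>\kappa,\ s>M\}.
\]
They are disjoint. Indeed, let $x\in\K$ satisfy $\|x\|<1$ and $\ip fx>\kappa$.
Choose $a_n\in(0,2)$ with $\|x+a_nz_n\|=1$. Then $x+a_nz_n\in S$, so
$J(x)+a_nJ(z_n)\le M$, and (C) gives $J(x)\le M$.

Hence some functional $(x,r,s)\mapsto-\ip yx+\lambda r+\theta s$ is
nonpositive on $E$ and positive on $O$. Positivity on $O$ forces
$\lambda,\theta\ge0$. Shrinking the vector in the hypothesis slightly gives
$x\in\K$ with $\|x\|<1$ and $\ip fx>\kappa$. So $E$ and $O$ contain points
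that differ only in the last coordinate. Therefore $\theta\ne0$, and we scale
to $\theta=1$. The two sign conditions now give
\[
J+\lambda\ip f\cdot\le\ip y\cdot\ \text{ on }\K,
\qquad \|y\|\le M+\lambda\kappa .
\]
By (B), applied to $y-\lambda f$, the first inequality also holds for
$\tilde J$. At $p_\lambda$ it becomes $b_\lambda^2\le\ip y{p_\lambda}$, by
(A). Thus $b_\lambda\le\|y\|\le M+\lambda\kappa$, that is,
$\varphi(\lambda)\le M$.

(ii) Let $\varphi(\lambda)=\tilde M$. The first term on the right of
\eqref{eq:gap} equals $\frac12b_\lambda\|x-x_\lambda\|^2$, and both terms tend
to zero along any maximizing sequence for $\tilde J$ in $S$. So every such
sequence converges to $x_\lambda$, and in the limit $c_\lambda\ge\kappa$ and
$\lambda(c_\lambda-\kappa)=0$. Thus $x_\lambda\in S$, it is a maximizer by
\eqref{eq:equality}, and there is no other. Conversely, if $c_\lambda=\kappa$,
then $x_\lambda\in S$ and $\tilde J(x_\lambda)=\varphi(\lambda)$, so
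$\varphi(\lambda)=\tilde M$.

(iii) If $b_\nu>0$, then (A) at $x=x_\nu$ and \eqref{eq:equality} give
$b_\lambda\ge b_\nu+(\lambda-\nu)c_\nu$ for all $\lambda\ge0$. Adding the same
inequality with $\lambda$ and $\nu$ exchanged shows that $c_\lambda$ is
nondecreasing on $(0,\infty)$. As $c_\lambda\ge0$, the limit $c_+$ exists.
Taking $\nu=0$ gives $b_\lambda\ge b_0$, which is also true when $b_0=0$.
Hence, for $\lambda>0$,
\[
b_0-\lambda\|f\|\le b_\lambda-\lambda c_\lambda=\tilde J(x_\lambda)
\le\ip{p_0}{x_\lambda}\le b_0 .
\]
All these terms tend to $b_0$ as $\lambda\downarrow0$. If $b_0>0$, this forces
$x_\lambda\to x_0$, so $c_+=c_0$. If $\kappa\le c_+$, then $x_\lambda\in S$
for all $\lambda>0$, so $\tilde M=b_0=\varphi(0)$. If $\kappa>c_+$, then
$c_\lambda<\kappa$ for some $\lambda>0$, and
$\tilde M\le\varphi(\lambda)<b_\lambda-\lambda c_\lambda\le\varphi(0)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ABC}}
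\begin{proof}
(A) The function $g_\lambda$ is symmetric, vanishes at the endpoints, and lies
below the concave function $T(w+\lambda f)$. So $\phi=g_\lambda^*$ is
symmetric and $0\le\phi\le T(w+\lambda f)$. By Lemma~\ref{lem:parts}(ii),
$p_\lambda=-\phi'\in\Q$ and $\phi=Tp_\lambda$. Put
$\psi=\tilde g+\lambda Tf$. Then $\psi\le\phi$ by \eqref{eq:majorant}, so for
$x\in\Q$,
\[
\ip{p_\lambda}x-\tilde J(x)-\lambda\ip fx=\int(\phi-\psi)\dd x\ge0 .
\]
Suppose that $\psi(t)<\phi(t)$ at some $t\in(0,1)$. By the definition of
$\tilde g$, we have $\sup_Ig_\lambda<\min_I\phi$ on a small closed interval
$I$ centered at $t$. Replacing $\phi$ by its chord on $I$ therefore leaves a
concave majorant of $g_\lambda$. By minimality, $\phi$ is affine on $I$, so
$t$ is outside the support of $\mathrm dp_\lambda$. Hence the integral
vanishes for $x=p_\lambda$.

(B) At $x=e_t$, the inequality $J(x)\le\ip yx$ says $\bar g(t)\le Ty(t)$. By
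\eqref{eq:majorant}, $\tilde g\le Ty$. Integrate against $\mathrm dx$ and use
Lemma~\ref{lem:parts}(i).

(C) For $n\ge2$, let $z_n\in\Q$ be the unit vector obtained by normalizing
\begin{equation}\label{eq:zn}
u\mapsto(u-1+1/n)_+-(1/n-u)_+ .
\end{equation}
It vanishes outside a set of measure $2/n$, so $\ip y{z_n}\to0$ for every
$y\in L^2$ by the Cauchy--Schwarz inequality. In particular,
$|J(z_n)|\le\ip w{z_n}\to0$.
\end{proof}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:dual}}\label{app:main}
\begin{proof}
Apply Proposition~\ref{prop:cone} with $\K=\Q$ and
$\kappa=(A_F-\epsilon)/\sigma$. By \eqref{eq:dist} and Lemma~\ref{lem:sym},
the set $S$ corresponds to $\M^s_\epsilon(\mu,\sigma)$, and
\[
V(\epsilon)=\mu g(1)+\sigma M,\qquad
\tilde V(\epsilon)=\mu g(1)+\sigma\tilde M,\qquad
d_W^2(F,H_\lambda)=A_F-\sigma c_\lambda .
\]
If $\epsilon>\epsilon_0$, then $f/\|f\|$ meets the hypothesis of
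Proposition~\ref{prop:cone}(i). This proves Theorem~\ref{th:dual}.

Now let $b_\lambda>0$ for all $\lambda>0$. Proposition~\ref{prop:cone}(iii)
gives $\epsilon_1=A_F-\sigma c_+$, and its value when $b_0>0$. If
$\epsilon_0<\epsilon<\epsilon_1$, then $\varphi(\lambda)=\tilde M$ for some
$\lambda\ge0$, and $\lambda\ne0$ because $\kappa>c_+$. If
$\epsilon\ge\epsilon_1$, then $\kappa\le c_+$ and $\tilde M=\varphi(0)=b_0$.
In both cases, Proposition~\ref{prop:cone}(ii) gives the claims about
$H_\lambda$. Part~(iii) follows from Lemma~\ref{lem:sym} and
Theorem~\ref{th:dual}. If $\bar g\equiv0$, the objective is constant.

For nonattainment, take $g(t)=-t^2(1-t)^2$, so that $g=\bar g=\tilde g$ and
$b_0=0$. Concavity gives $Tf(t)\ge2t\,Tf(1/2)>0$ on $(0,1/2]$. So for each
$\lambda>0$ we have $g_\lambda(t)>0$ for all small $t>0$, and $b_\lambda>0$.
Yet $J(x)<0$ for every nonzero $x\in\Q$.
\end{proof}

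\section{Proof of the result in Section~\ref{sec:uni}}\label{app:uni}

\subsection{Proof of Theorem~\ref{th:uni}}
\begin{proof}
In Section~\ref{subsec:cone}, take $\K=\mathcal C$,
$J=\tilde J=\ip{k_0}\cdot$, $\kappa=D_\epsilon/\sigma$, and $F^{-1}$ in place
of $f$. By \eqref{eq:dist}, $\ip{F^{-1}}\cdot\ge0$ on $\mathcal C$, and $S$
corresponds to $\M^{us}_\epsilon(\mu,\sigma)$. Since $k_0$ is the odd part of
$g'(1-\cdot)$, we have $\rho_g(G)=\mu g(1)+\sigma J(x)$ when
$G^{-1}=\mu+\sigma x$.

Projection onto a closed convex cone satisfies $\ip kx\le\ip{Pk}x$ for
$k\in L^2$ and $x\in\mathcal C$, with equality at $x=Pk$. This is (A), with
$p_\lambda=Pk_\lambda$. Property (B) is trivial. The vectors $z_n$ of
\eqref{eq:zn} lie in $\mathcal C$ and give (C).

The function $v(u)=2u-1$ lies in $\mathcal C$ and $\ip{F^{-1}}v>0$, so
$PF^{-1}\ne0$. The unit vector $x=PF^{-1}/\|PF^{-1}\|$ satisfies
$\ip{F^{-1}}x=\|PF^{-1}\|>\kappa$, because $\epsilon>\bar\epsilon_0$. Thus
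Proposition~\ref{prop:cone}(i) gives \eqref{eq:usdual}. Since
$d_W^2(F,H_{\lambda,us})=A_F-2\sigma c_\lambda$, parts (ii) and (iii) of that
proposition give the claims about multipliers and maximizers, exactly as in
Section~\ref{app:main}.

For nonattainment, take again $g(t)=-t^2(1-t)^2$. Then
$Tk_\lambda=g_{\lambda/2}$, so $\ip{k_\lambda}x=\int g_{\lambda/2}\dd x$ on
$\mathcal C$. For $\lambda>0$ this is positive at $x=z_n$ when $n$ is large,
so $b_{\lambda,us}>0$. For $\lambda=0$ it is negative at every nonzero $x$. So
$b_{0,us}=0$, and the value $\mu g(1)$ is not attained.
\end{proof}

\end{document}
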